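# Resampling can lift the curse of dimension in conditional SMC algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional sequential Monte Carlo (CSMC) algorithms typically need a number of particles $N$ that is exponential in the state dimension $d$. We show that, for models which can be simulated one coordinate at a time, changing only the resampling scheme can make the cost polynomial. We introduce *leader resampling*, a valid scheme with positively correlated offspring which evaluates no transition densities, and prove the following for CSMC with ancestor tracing.

(a) On a finite alphabet with transition probabilities bounded below, and for arbitrary positive potentials, a number of particles linear in the path length gives at least half the spectral gap of the single-site Gibbs sampler.

(b) For Lipschitz models with Gaussian noise and data drawn from the model, polynomially many particles reproduce the proximal sampler in mean total variation.

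(c) For finite-state models with weakly interacting, informative and non-degenerate components, and $N$ above a polynomial threshold, the gap is at least of order $\min\{1,\log(N)/d\}$. On average over data from such a model, no valid scheme that ignores later observations improves on this order. If such a scheme has negatively correlated offspring, as multinomial, stratified and killing resampling do, its expected gap is $O(Ne^{-cd})$.

## 1 Introduction

### 1.1 Resampling and the curse of dimension

*Sequential Monte Carlo (SMC)* algorithms approximate a distribution on paths by repeatedly extending, weighting and resampling $N$ particles. The *conditional SMC (CSMC)* algorithm (Andrieu et al., 2010) turns this into a Markov kernel by forcing one particle to follow the current path. With ancestor tracing, it only needs to simulate the dynamics and evaluate the potentials, so it applies when transition densities are unavailable. Its weakness is that $N$ must typically grow exponentially with the dimension of the state.

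Finke et al. (2026), hereafter FJLM, gave a framework in which a very large class of resampling schemes have valid conditional versions. They leave efficiency aside, but observe that a valid scheme can be useless: if all offspring copy one parent, the chain is not ergodic. We ask how good a valid scheme can be. It turns out that close relatives of that useless scheme can be exponentially better than the standard ones.

### 1.2 Existing results

Resampling schemes are usually ranked by the variance they add (Douc et al., 2005), which favours negative dependence between offspring numbers (Gerber et al., 2019). Chopin and Singh (2015) and Karppinen et al. (2024) brought such schemes into CSMC algorithms. The mixing bounds of Lindsten et al. (2015), Andrieu et al. (2018) and Karjalainen et al. (2025) concern multinomial resampling, and their constants typically grow exponentially with the dimension.

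The curse of dimension is well understood for importance sampling (Snyder et al., 2008; Chatterjee and Diaconis, 2018). Finke and Thiery (2023) proved it for CSMC with multinomial resampling. They remove it by proposing particles near the reference path, as do Corenflos and Finke (2024) and Corenflos and Särkkä (2025). These methods change the mutation kernels and evaluate transition densities.

For unconditional algorithms, coordinatewise simulation was used by Naesseth et al. (2015) and Beskos et al. (2017), and biased localisation was analysed by Rebeschini and van Handel (2015). Golowich et al. (2026) give a lower bound, in terms of the horizon, for particle methods without look-ahead.

We use three existing ideas:

- conditioning on pseudo-observations within particle MCMC (Fearnhead and Meligkotsidou, 2016; Corenflos and Särkkä, 2025);
- the particle system with two frozen paths (Andrieu et al., 2018);
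- sums over pairs of particles with different initial ancestors (Lee and Whiteley, 2018).

### 1.3 Contributions

1. In Section 2, we show that conditioning on pseudo-observations can be carried out entirely inside a valid resampling scheme.

2. In Section 3, we show that the resulting CSMC kernel reproduces local Gibbs samplers. Theorem 1 is a pointwise minorisation by a block Gibbs sampler. On finite alphabets, it holds for all positive potentials. Theorem 2 treats Lipschitz models with Gaussian noise, on average over data from the model.

3. In Section 4, we bound what resampling can achieve when the data come from the model and the algorithm does not look ahead. Every scheme is confined to local moves. Negatively correlated schemes cannot even move the first coordinate once the unconditional algorithm has failed.

4. In Section 5, we combine these results for a class of weakly interacting finite-state models. The best expected spectral gap over all valid schemes without look-ahead has order $\min\{1,\log(N)/d\}$, once $N$ exceeds a polynomial threshold. Leader resampling attains this order.

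### 1.4 Notation

All spaces are Polish, $[n]:=\{1,\dots,n\}$, and $\|\cdot\|$ is the total variation distance, with values in $[0,1]$. For a $\pi$-reversible kernel $P$, we take $X\sim\pi$ and $X'\sim P(X,\cdot)$ and write
$$\mathcal E_P(f):=\tfrac12\mathbb E[(f(X')-f(X))^2],\qquad \operatorname{gap}(P):=\inf_f \mathcal E_P(f)/\operatorname{var}_\pi(f).$$

## 2 Framework

### 2.1 SMC and CSMC algorithms

Let $M_t(\mathrm dx_t|x_{1:t-1})$ be mutation kernels on a space $\mathsf X$ and let $G_t(x_{1:t})>0$ be potentials, for $t\in[T]$. The measure $\gamma_t:=\prod_{s\le t}G_sM_s$ has mass $\mathcal Z_t<\infty$, and $\pi_t:=\gamma_t/\mathcal Z_t$. The target is $\pi_T$. We call $t$ a *site*, because it will often index a single coordinate of a state.

**Example 1 (state-space model).** Let $Z_1,\dots,Z_J$ be a Markov chain on $\mathsf X^d$. Given this chain, the observations $Y_j$ are independent with positive densities $g_j(\cdot|Z_j)$. Site $(j-1)d+i$ carries the coordinate $Z_j^i$, and $M_t$ is its law given the earlier sites. A last site $T:=Jd+1$ carries a constant, so that a resampling step follows every coordinate.

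We set $G_{jd}:=g_j(Y_j|z_j)$ and let all other potentials equal $1$. If $g_j$ factorises over the coordinates, each factor may instead be attached to its own site.

The SMC algorithm uses $N\ge2$ particles and starts from weights $\tilde w_0^n=1/N$. At site $t$, each particle $n$ independently extends its parent's path using $M_t$, which gives a path $X_{1:t}^{(n)}$. It receives the weight $w_t^n:=\tilde w_{t-1}^nG_t(X^{(n)}_{1:t})$. We write $W_t^n$ for the normalised weights and $\hat{\mathcal Z}_t:=\prod_{s\le t}\sum_nw_s^n$.

After each site $t<T$, a resampling scheme $\langle\rho,\lambda\rangle$ draws ancestor indices $A^{1:N}$ and an auxiliary variable $U$ from $\rho$. It then sets
$$\tilde w^m:=\frac{W^{A^m}\lambda(m,U|A^m)}{\rho^m(A^m,U)}. \tag{1}$$
Here $\rho^m$ is the marginal density of $(A^m,U)$, and the *index distribution* $\lambda(m,u|n)$ is a probability density in $(m,u)$. The scheme may depend on $t$, the weights, the paths, and a random seed drawn before each sweep.

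We call a scheme *valid* if it is properly weighted and persistent in the sense of FJLM. That is, $\rho^m(n,u)=0$ implies $W^n\lambda(m,u|n)=0$, and almost surely some $\tilde w^m$ is positive. The weight $V^n:=\sum_m\tilde w^m\mathbf 1\{A^m=n\}$ passed on by particle $n$ then satisfies
$$\mathbb E[V^n\mid\text{past}]=W^n. \tag{2}$$

The CSMC algorithm starts the reference path in a uniformly chosen slot. If the reference occupies slot $a$, its next slot $K$ and the variable $U$ are drawn from $\lambda(\cdot|a)$. The other ancestors are drawn from $\rho$ given $A^K=a$ and $U$. The output is the path of a particle $K_T'\sim\operatorname{Cat}(W_T)$. We write $P$ for the resulting kernel.

We use the following result (FJLM, Lemma 1 and Proposition 8, applied to path-valued states). Suppose that the scheme is valid and the reference is drawn from $\pi_T$. Then the particle system, the final slot $K_T$ of the reference, and $K_T'$ have joint law
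$$\frac{\hat{\mathcal Z}_T}{\mathcal Z_T}\,W_T^{k}\,W_T^{k'}\times(\text{law of the SMC algorithm}). \tag{3}$$
In particular, $P$ is $\pi_T$-reversible and positive, so that $\operatorname{gap}(P)\le1$.

### 2.2 Leader resampling

Let $r_t(u|x_{1:t})$ be a probability density in $u$. Given $U$, define the tilted weights
$$\bar W^n:=\frac{W^nr_t(U|X_{1:t}^{(n)})}{\sum_lW^lr_t(U|X_{1:t}^{(l)})}.$$
An *allocation* is a probability vector $p$ on $[N]$ which is determined by $\bar W$ and the paths and has the same support as $\bar W$. If $p=\bar W$, we call the following scheme *plain*.

> **Algorithm 1 (leader resampling).**
> 1. Draw a leader $i\sim\operatorname{Cat}(W)$ and then $U\sim r_t(\cdot|X_{1:t}^{(i)})$.
> 2. Draw $A^m\sim\operatorname{Cat}(p)$ independently, for $m\in[N]$.
> 3. Set $\tilde w^m:=\bar W^{A^m}/(Np(A^m))$, for $m\in[N]$.

> **Algorithm 2 (conditional leader resampling).** The input is the slot $a$ of the reference.
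> 1. Draw $U\sim r_t(\cdot|X_{1:t}^{(a)})$ and $K\sim\operatorname{Unif}_{[N]}$, and set $A^K:=a$.
> 2. Draw $A^m\sim\operatorname{Cat}(p)$ independently, for $m\ne K$.
> 3. Set the weights as in Algorithm 1.

**Proposition 1.** *Leader resampling is valid, and Algorithm 2 is its conditional version. The plain scheme is exchangeable and has post-resampling weights $1/N$.*

*Proof.* We have $\rho^m(n,u)=p(n)\sum_lW^lr_t(u|X^{(l)}_{1:t})$. Take $\lambda(m,u|n):=r_t(u|X_{1:t}^{(n)})/N$. If $\rho^m(n,u)=0$, then $W^nr_t(u|X^{(n)}_{1:t})=0$. Formula (1) gives the weights in Step 3, which are positive. Given $U$, the ancestors are independent and identically distributed, which yields the remaining claims. ∎

In the conditional version, the reference is always the leader. If $U$ carries no information, the plain scheme is multinomial resampling. If $U$ identifies the leader, it is the non-ergodic scheme from Section 4 of FJLM. The useful choices lie in between.

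## 3 Gibbs sampling by resampling

In Algorithm 2, the law of $U$ depends only on the reference. The variables $u=u_{1:T-1}$ can therefore be drawn before the sweep, from $r(u|x):=\prod_{t<T}r_t(u_t|x_{1:t})$. Let $P^u$ be the CSMC kernel given $u$, and let $\pi^u(\mathrm dx)\propto r(u|x)\pi_T(\mathrm dx)$. We compare
$$P(x,\cdot)=\int r(\mathrm du|x)P^u(x,\cdot)\qquad\text{with}\qquad\Pi(x,\cdot):=\int r(\mathrm du|x)\,\pi^u .$$
The two theorems of this section are proved in Appendix A.

### 3.1 Block Gibbs samplers

Fix a measurable *label* map $\ell:\mathsf X\to[q]$, a set $S\subseteq[T]$ of *free* sites with $T\in S$, and a window length $D\ge0$.

**Definition 1 (block leader resampling).** For $t\notin S$, let $r_t(u|x_{1:t}):=\mathbf 1\{u=\ell(x_t)\}$. For $t\in S$, let $U$ be constant. Group the particles with $\bar W^n>0$ into classes according to their labels at the sites in $(t-D,t]$. If there are $C$ classes, set
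$$p(n):=\frac{\bar W^n}{C\sum_{l\text{ in the class of }n}\bar W^l}.$$

Thus particles which disagree with the leader at a site outside $S$ are discarded, and all remaining classes receive the same expected number of offspring. For $D=0$, the scheme is plain. The kernel $\Pi=\Pi_S$ redraws the path from $\pi_T$ given its labels outside $S$.

Write $Q_t(\mathrm dx_{t+1:T}|x_{1:t}):=\prod_{s>t}G_sM_s$.

**Assumption 1.** There is $B\ge1$ such that, for all $t\in[T]$,
$$G_t(x_{1:t})\le B\,G_t(x'_{1:t})\qquad\text{and}\qquad Q_t(\cdot|x_{1:t})\le B\,Q_t(\cdot|x'_{1:t})$$
whenever $\ell(x_s)=\ell(x_s')$ at every $s\le t$ with $s\notin S$ or $s>t-D$.

If $\mathsf X=[q]$ and $\ell$ is the identity, this holds with $B=1$ for every model when $D=T$, and for Example 1 when $D=2d$.

The following is our first main result.

**Theorem 1.** *Suppose that Assumption 1 holds and that $|S\cap(t-D,t]|\le k$ for all $t<T$. Let*
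$$\kappa(x):=\frac1T\sum_{t=1}^T\frac1{M_t(\{\ell=\ell(x_t)\}\,|\,x_{1:t-1})}.$$
*Then, whenever $\kappa(x)<\infty$, the CSMC kernel $P_S$ with block leader resampling satisfies*
$$P_S(x,\mathrm dx')\ \ge\ \Bigl(1-\frac{q^kB^3T\,[\kappa(x)+\kappa(x')]}{N}\Bigr)\,\Pi_S(x,\mathrm dx').$$

The bound does not involve the distance between $\pi_T$ and the intermediate distributions $\pi_t$, which is the usual source of exponential cost.

**Corollary 1.** *Let $S$ be redrawn before each sweep, independently of the reference. Suppose that the same $k$ and $B$ apply to every $S$, and that $\kappa(x)\le\kappa$ for $\pi_T$-almost all $x$. If $N\ge4\kappa q^kB^3T$, then $\mathcal E_P$ is at least half the Dirichlet form of the Gibbs sampler which updates the random block $S$.*

*In particular, let $|\mathsf X|=q$ and let all non-zero transition probabilities be at least $1/\kappa$. Take $D=T$ and $S=\{s,T\}$ with $s\sim\operatorname{Unif}_{[T]}$. Then, for all positive potentials and all $N\ge4\kappa qT$,*
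$$\operatorname{gap}(P)\ge\tfrac12\operatorname{gap}(\text{random-scan single-site Gibbs sampler for }\pi_T).$$

*Proof.* Theorem 1 gives $P_S\ge\Pi_S/2$. The form $\mathcal E_{\Pi_S}(f)$ is the mean conditional variance of $f$ given the labels outside $S$. This can only decrease if we condition on more. ∎

**Example 2 (compact state space).** Let $\mathsf X=[0,1]$ and let $M_t$ have a density $m_t\ge m_->0$. Suppose that $\log G_t$ and $\log m_t$ depend only on the sites in $(t-D,t]$ and are $L$-Lipschitz in the supremum norm. Let $\ell$ label $q=\lceil2DL\rceil$ equal intervals. At most $2D$ factors of $Q_t$ depend on $x_{1:t}$, so Assumption 1 holds with $B=e$, and we may take $\kappa=q/m_-$. Hence $N\ge4e^3q^2T/m_-$ gives at least half the gap of the single-site Gibbs sampler.

### 3.2 The proximal sampler

For $\mathsf X=\mathbb R$, we use plain leader resampling with $r_t(\cdot|x_{1:t})=\mathrm N(x_t,\sigma^2)$ at every site. In Example 1, $\Pi$ then adds Gaussian noise to the path and redraws the path given the result. This is the *proximal sampler* of Lee et al. (2021).

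**Theorem 2.** *In Example 1, with the potentials at the sites $jd$, let*
$$Z_1\sim\mathrm N(0,I),\qquad Z_j\sim\mathrm N(F(Z_{j-1}),I),\qquad Y_j\sim\mathrm N(H(Z_j),I),$$
*where $|F(z)-F(z')|^2+|H(z)-H(z')|^2\le L^2|z-z'|^2$ for some $L\ge1$. Let the data be drawn from the model. For $k\in[d]$, take $\sigma^2:=k/(48L^2d)$. Then there is a universal constant $c_0$ such that, averaging over the data and $X\sim\pi_T$,*
$$\varepsilon_N:=\mathbb E\|P(X,\cdot)-\Pi(X,\cdot)\|\le c_0\,T\Bigl(\frac{2^kL\sqrt d}{N}\Bigr)^{1/2}.$$
*Suppose also that $\operatorname{var}_{\pi_T}(f)\le C_P\,\pi_T(|\nabla f|^2)$ for all data and all smooth $f$. Then, for any constant $m$ and initial distributions $\mu\le m\pi_T$,*
$$\mathbb E\|\mu P^i-\pi_T\|\le i\,m\,\varepsilon_N+\sqrt m\,(1+\sigma^2/C_P)^{-i}.$$

The first bound does not require the dynamics or the filter to be stable.

## 4 Limits of resampling

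### 4.1 Negatively correlated schemes

**Definition 2 (correlation).** For $\chi\ge1$, a valid scheme is *$\chi$-correlated* if $\mathbb E[V^aV^b\mid\text{past}]\le\chi W^aW^b$ for all $a\ne b$. It is *negatively correlated* if this holds with $\chi=1$.

If the pairs $(A^m,\tilde w^m)$ are independent, the scheme is negatively correlated, because the terms with $m=m'$ in $V^aV^b$ vanish. This covers multinomial, stratified, residual-multinomial and killing resampling, as well as not resampling. It also covers their modified-weight and ESS-adaptive versions.

Systematic resampling is $\chi$-correlated with $\chi=\max_nW^n/\min_nW^n$. Indeed, each offspring number is an unbiased rounding of some $\nu\in[1/\chi,\chi]$. Its relative variance is $(1-\nu)/\nu$ if $\nu<1$ and at most $\nu-1$ otherwise. The claim follows from the Cauchy–Schwarz inequality.

Write $n\perp n'$ if particles $n$ and $n'$ have different ancestors at site $1$.

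**Lemma 1.** *If the resampling steps before site $t$ are $\chi$-correlated then, for all $\varphi\ge0$, the SMC algorithm satisfies*
$$\mathbb E\Bigl[\hat{\mathcal Z}_t^2\sum_{n\perp n'}W_t^nW_t^{n'}\varphi(X_{1:t}^{(n)},X_{1:t}^{(n')})\Bigr]\le\chi^{t-1}(\gamma_t\otimes\gamma_t)(\varphi).$$

*Proof.* For $t=1$, the left side is $(1-1/N)(\gamma_1\otimes\gamma_1)(\varphi)$. For $t>1$, distinct particles mutate independently. Integrating out the mutations gives
$$\mathbb E\Bigl[\hat{\mathcal Z}_{t-1}^2\sum_{a\perp b}V^aV^b\,[(G_tM_t)^{\otimes2}\varphi](X^{(a)}_{1:t-1},X^{(b)}_{1:t-1})\Bigr].$$
Now apply Definition 2 and induction. ∎

Negative correlation therefore ties the CSMC algorithm to the quality of the unconditional one.

**Proposition 2.** *In any model, if all resampling steps are negatively correlated, then*
$$\mathbb P(X_1'\ne X_1)\le\mathbb E\bigl[(\hat{\mathcal Z}_T/\mathcal Z_T)^{1/2}\bigr]^{2/3}.$$

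*Proof.* Put $R:=\hat{\mathcal Z}_T/\mathcal Z_T$ and $\Gamma:=\sum_{n\perp n'}W_T^nW_T^{n'}\le1$. By (3) and Hölder's inequality, the probability is at most
$$\mathbb E[R\Gamma]\le\mathbb E[R^2\Gamma]^{1/3}\,\mathbb E[R^{1/2}]^{2/3}.$$
Lemma 1 gives $\mathbb E[R^2\Gamma]\le1$. ∎

### 4.2 Schemes without look-ahead

Fix a site $s$ and split the data as $Y=(Y^-,Y^+)$.

**Assumption 2.** The data are drawn jointly with a latent path, from a model under which:

- $\pi_T$ is the law of the path given $Y$;
- $\pi_s$ is the law of its first $s$ sites given $Y^-$;
- $Y^+$ has a positive density $f(\cdot|x_{1:s})$ given these sites and $Y^-$.

The algorithm has *no look-ahead*: given $Y^-$, the SMC particle system up to site $s$ is independent of $Y^+$.

Expectations now include the data. Define the Bhattacharyya coefficient
$$\beta(x_{1:s},x'_{1:s}):=\int\sqrt{f(y|x_{1:s})f(y|x'_{1:s})}\,\mathrm dy .$$
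It is small when the later data can tell the two paths apart. Let $\bar\beta:=\mathbb E[(\pi_s\otimes\pi_s)(\beta^2)]^{1/2}$.

**Theorem 3.** *Under Assumption 2, the following hold for every valid scheme.*

1. *$\mathbb E[1/\beta(X_{1:s},X'_{1:s})]\le N$.*
2. *If the steps before site $s$ are $\chi$-correlated, then $\mathbb P(X_1'\ne X_1)\le N\chi^{s/2}\bar\beta$.*
3. *The particle independent Metropolis–Hastings (PIMH) algorithm has mean stationary acceptance rate at most $N\bar\beta$.*

*Proof.* Run the unconditional algorithm and draw $K_T,K_T'$ independently from $W_T$. Let $K_s,K_s'$ be their ancestors at site $s$. Let $\mathcal G$ be generated by $Y^-$ and the particle system up to site $s$. Given $\mathcal G$, the density of $Y^+$ is $\bar f:=\int f(\cdot|x)\pi_s(\mathrm dx)$.

Put $\omega^n:=\hat{\mathcal Z}_sW_s^n/\mathcal Z_s$. Backward induction using (2), followed by Bayes' formula, gives
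$$\mu^n:=\mathbb E\Bigl[\frac{\hat{\mathcal Z}_T}{\mathcal Z_T}\mathbf 1\{K_s=n\}\Bigm|\mathcal G,Y^+\Bigr]=\frac{\hat{\mathcal Z}_sW_s^n\,Q_s(\mathsf X^{T-s}|X^{(n)}_{1:s})}{\mathcal Z_T}=\omega^n\frac{f(Y^+|X_{1:s}^{(n)})}{\bar f(Y^+)} .$$
The same holds for $K_s'$. The corresponding expectation for the event $\{K_s=n,K_s'=n'\}$ is therefore at most $\min\{\mu^n,\mu^{n'}\}\le(\mu^n\mu^{n'})^{1/2}$. Writing $\beta^{nn'}:=\beta(X^{(n)}_{1:s},X^{(n')}_{1:s})$, we have
$$\mathbb E[(\mu^n\mu^{n'})^{1/2}\mid\mathcal G]=(\omega^n\omega^{n'})^{1/2}\beta^{nn'}. \tag{4}$$
Let $\mathbb E^*$ denote expectation under (3). Then every $\mathcal G$-measurable $\varphi\ge0$ satisfies
$$\mathbb E^*[\varphi(K_s,K_s')]\le\mathbb E\sum_{n,n'}(\omega^n\omega^{n'})^{1/2}\beta^{nn'}\varphi(n,n'). \tag{5}$$

For Part 1, take $\varphi=1/\beta^{nn'}$. The right side of (5) is
$$\mathbb E\Bigl[\Bigl(\sum_n\sqrt{\omega^n}\Bigr)^2\Bigr]\le N\,\mathbb E\sum_n\omega^n=N.$$

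For Part 2, take $\varphi=\mathbf 1\{n\perp n'\}$. By the Cauchy–Schwarz inequality and Lemma 1, the right side of (5) is at most
$$N\,\mathbb E\Bigl[\sum_{n\perp n'}\omega^n\omega^{n'}(\beta^{nn'})^2\Bigr]^{1/2}\le N\chi^{s/2}\bar\beta .$$

For Part 3, mark a second, conditionally independent run by a tilde. The mean acceptance rate is $\mathbb E[\min\{\hat{\mathcal Z}_T,\tilde{\mathcal Z}_T\}/\mathcal Z_T]$. By concavity, it is at most
$$\mathbb E\min\Bigl\{\sum_n\mu^n,\sum_{n'}\tilde\mu^{n'}\Bigr\}\le\mathbb E\sum_{n,n'}(\mu^n\tilde\mu^{n'})^{1/2}.$$
Apply (4) and the Cauchy–Schwarz inequality as in Part 2. Independence and unbiasedness of the two runs replace Lemma 1. ∎

## 5 Application to high-dimensional state-space models

We apply Theorem 3 to Example 1 with $J\ge2$, $s=d$, $Y^-=Y_1$ and $Y^+=Y_{2:J}$. Having no look-ahead then means that $Y_{2:J}$ is not used while the first state is generated. The usual CSMC algorithm on whole states is included: it does not resample between the coordinates of a state.

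### 5.1 The optimal spectral gap

Let $\mathsf X=[q]$ with $q\ge2$, and let $\mathrm{Ham}$ denote Hamming distance. We call the trajectory $z^i:=z^i_{1:J}$ the $i$th *component*.

**Assumption 3.** All transition probabilities $M_t(x_t|x_{1:t-1})$ with $t<T$ are at least $1/\kappa$. There are $\alpha<1/2$ and $\eta,\delta>0$ such that the following hold for all data.

1. *Weak interaction.* There are $c_{il}\ge0$ with $\sum_{i\ne l}c_{il}\le\alpha$ for each $l$, and with the following property. For all $z,z'$ and $i$, the laws of component $i$ under $\pi_T$, given the other components of $z$ and of $z'$, can be coupled with expected Hamming distance at most $\sum_{l\ne i}c_{il}\,\mathrm{Ham}(z^l,z'^l)$.
2. *Informativeness.* $\beta(z_1,z_1')\le\exp(-\eta\,\mathrm{Ham}(z_1,z_1'))$.
3. *Non-degeneracy.* Under $\pi_T$, no value of $Z_1^i$ has probability above $1-\delta$ given the other coordinates of $Z_1$.

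The first condition is of the type introduced by Dobrushin (1970). It holds with $\alpha=0$ for independent components, however slowly they evolve in time.

The following main result is proved in Appendix B.

**Theorem 4.** *Suppose that Assumption 3 holds, and let $\vartheta:=1-\delta(1-e^{-2\eta})<1$.*

1. *If $N\ge(4\kappa q^2T)^2$, there is a block leader resampling scheme with a random free set such that, for all data,*
$$\operatorname{gap}(P)\ge\frac{1-2\alpha}{2}\min\Bigl\{1,\frac{\log N}{4d\log q}\Bigr\}.$$
2. *If one uniformly chosen component is free and $D=2d$ then, for all data, $N$ and initial paths $x$,*
$$\|P^i(x,\cdot)-\pi_T\|\le\frac{2i\kappa q^2T}{N}+Te^{-(1-2\alpha)i/d}.$$

*Now let the data be drawn from the model, and consider any valid scheme without look-ahead.*

3. *$\mathbb E[\operatorname{gap}(P)]\le\log(N)/(\eta\delta d)$.*
4. *If the steps before site $d$ are $\chi$-correlated, then $\mathbb E[\operatorname{gap}(P)]\le N(\chi\vartheta)^{d/2}/\delta$.*
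5. *The mean stationary PIMH acceptance rate is at most $N\vartheta^{d/2}$.*

Parts 1 and 3 show that the optimal expected gap has order $\min\{1,\log(N)/d\}$ above the stated threshold. By Part 2, any fixed accuracy is reached from any initial path in $O(d\log T)$ sweeps with $O(dT\log T)$ particles.

By Part 4, a negatively correlated scheme needs exponentially many particles or has an exponentially small expected gap. Part 5 shows that the gain is specific to the conditional algorithm, since no resampling scheme without look-ahead rescues PIMH.

### 5.2 Examples

**Example 3 (noisily observed kinetic Ising model).** Let $Z_1$ be uniform on $\{-1,1\}^d$. Given $Z_j=z$, let the coordinates of $Z_{j+1}$ be independent with
$$\mathbb P(Z_{j+1}^i=\pm1\mid Z_j=z)\propto\exp\Bigl(\pm\sum_la_{il}z^l\Bigr).$$
Here $a_{ii}=a>0$, and the absolute off-diagonal entries sum to at most $\epsilon<a$ in each row and column. Each coordinate is observed with its sign flipped independently. The flip probability is $\theta_1\in(0,1/2)$ at time $1$ and $\theta\in(0,1/2)$ afterwards. We attach each observation to its own site.

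Appendix B shows that Assumption 3 holds, with constants free of $d$ and $J$, whenever $e^{2a}\epsilon(2+2a+\epsilon)<1/2$. It also proves two further facts.

- The order $\min\{1,\log(N)/d\}$ is attained with $D=0$, for $N$ above a polynomial threshold. At sites outside $S$, this scheme resamples uniformly among the particles that have the same weight as the leader. It is exchangeable, has equal post-resampling weights, and sees the particles only through their weights.
- Systematic resampling has expected gap $O(Ne^{-cd})$ if $\theta_1$ is close enough to $1/2$.

**Example 4 (linear-Gaussian model).** In Theorem 2, take $F(z)=az$ with $a\in(0,1)$, and $H(z)=z$. The posterior covariance is at most the prior covariance, so $C_P\le(1-a)^{-2}$. From any $\mu\le2\pi_T$, leader resampling with $k=1$ reaches any fixed accuracy in mean total variation using $O(d)$ sweeps and $N=O(T^2d^{5/2})$ particles.

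For the converse, note that $Y_2\sim\mathrm N(az,2I)$ given $Z_1=z$. Discarding observations increases the Bhattacharyya coefficient, so
$$\beta(z,z')\le\exp(-a^2|z-z'|^2/16).$$
The covariance of $\pi_d$ is $I/2$, which gives $\bar\beta\le(1+a^2/4)^{-d/4}$. By Theorem 3, every valid scheme without look-ahead has $\mathbb E|Z_1'-Z_1|^2\le16\log(N)/a^2$.

Now let $\mu$ be $\pi_T$ conditioned on $X_1$ exceeding its median, so that $\mu\le2\pi_T$. The chain stays in this event until $X_1$ moves. Hence every negatively correlated scheme without look-ahead satisfies
$$\mathbb E\|\mu P^i-\pi_T\|\ge\tfrac12-2iN(1+a^2/4)^{-d/4}.$$
This bound also covers systematic resampling, because the weights are equal before site $d$.

## 6 Discussion

Low variance is the natural goal for resampling in SMC algorithms, but it can be the wrong goal in CSMC algorithms. The reference path has already been informed by all the data. Positive correlation lets conditional resampling keep other particles close to it, whereas negative correlation leaves the kernel dependent on the success of the unconditional algorithm.

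The results have several limits:

- The simulator must allow resampling between coordinates.
- Our guarantees cost at least order $T^2$ simulations per sweep, so a direct Gibbs sampler is cheaper when transition probabilities can be evaluated.
- Theorem 2 gives convergence from warm starts on average over the data, rather than a spectral gap.
- The exponential lower bound covers systematic resampling only when the early weights are sufficiently even.
- We do not bound algorithms that use all future observations or backward sampling.

## A Proofs for Section 3

### A.1 Two frozen paths

Fix $u$. Put $\bar G_t:=G_t\,r_t(u_t|\cdot)$ for $t<T$, and $\bar G_T:=G_T$. Let $\bar\gamma_t:=\prod_{s\le t}\bar G_sM_s$ have mass $\bar{\mathcal Z}_t$, so that $\pi^u=\bar\gamma_T/\bar{\mathcal Z}_T$. Let
$$h_t(x_{1:t}):=\int\prod_{s>t}\bar G_sM_s ,$$
so that $h_0=\bar{\mathcal Z}_T$ and $h_T=1$.

Write $p_t$ for the allocation used after site $t$. Define unnormalised weights by
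$$v_t^n:=\frac{v_{t-1}^a}{Np_{t-1}(a)}\,\bar G_t(X_{1:t}^{(n)}), \tag{6}$$
where $a$ is the parent of $n$ and $v_0^a/p_0(a):=1$. By induction, $v_t$ is proportional to $\bar W_t$ for $t<T$, and $v_T$ is proportional to $W_T$. Put
$$\Phi_0:=1,\qquad\Phi_t:=\sum_nv_t^nh_t(X_{1:t}^{(n)})/\bar{\mathcal Z}_T .$$

We consider this system with zero, one or two *frozen* paths. At each site, the frozen paths occupy distinct, uniformly chosen slots. Every other slot draws a parent from $p_{t-1}$ and mutates using $M_t$. The system with $x$ frozen is the one that defines $P^u(x,\cdot)$.

We write $\mathsf E_{x,x'}$ when $x$ and $x'$ are frozen, and $\mathsf E$ when nothing is. The latter is used only when all $r_t$ are positive.

**Lemma 2.**

1. *$P^u(x,\mathrm dx')\ge(1-1/N)^T\,\mathsf E_{x,x'}[1/\Phi_T]\,\pi^u(\mathrm dx')$.*
2. *$\mathsf E_{x,x'}[\Phi_t\mid\text{past}]=(1-2/N)\Phi_{t-1}+\phi_t(x)+\phi_t(x')$. Here, if the frozen path $z$ occupies slot $a$ at site $t-1$,*
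$$\phi_t(z):=\frac{v_{t-1}^a}{Np_{t-1}(a)}\,\frac{(\bar G_th_t)(z_{1:t})}{\bar{\mathcal Z}_T}.$$
3. *If all $r_t$ are positive and $\Psi\ge0$ is a function of the system up to site $t$, then*
$$(1-1/N)^t\iint\mathsf E_{x,x'}[\Psi]\,\pi^u(\mathrm dx)\pi^u(\mathrm dx')\le\mathsf E[\Phi_t^2\Psi].$$

*Proof.* Given the frozen slots, the law of the system has one factor for each other slot at each site. Fix a sequence $l_{1:t}$ of such slots. On the event that they form a lineage with path $z_{1:t}$, they contribute
$$\prod_{s\le t}p_{s-1}(l_{s-1})M_s(\mathrm dz_s|z_{1:s-1}),$$
where $p_0:=1$. By (6), multiplying this by $v_t^{l_t}$ gives $N^{-t}\bar\gamma_t(\mathrm dz_{1:t})$. The remaining factors form the law of the system with $z$ frozen in these slots.

For Part 1, start with $x$ frozen and take $t=T$. Slot $l_T$ is output with probability $v_T^{l_T}/(\bar{\mathcal Z}_T\Phi_T)$. Sum over the $(N-1)^T$ sequences that avoid the reference.

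For Part 3, start with nothing frozen and expand $\Phi_t^2$. Keep only the pairs with disjoint lineages and apply the identity to both. There are $(N(N-1))^t$ such pairs of sequences, and $h_t\bar\gamma_t/\bar{\mathcal Z}_T$ is the marginal of $\pi^u$ on the first $t$ sites.

For Part 2, each of the $N-2$ slots that are not frozen contributes
$$\sum_av_{t-1}^ah_{t-1}(X^{(a)}_{1:t-1})/(N\bar{\mathcal Z}_T)=\Phi_{t-1}/N$$
in expectation. ∎

### A.2 Proof of Theorem 1

Here $u$ is determined by $x$, and $\pi^u=\Pi_S(x,\cdot)$. Let $z$ be a frozen path and write $m_t(z):=M_t(\{\ell=\ell(z_t)\}|z_{1:t-1})$.

Restrict the integral $h_{t-1}=M_t(\bar G_th_t)$ to the points with label $\ell(z_t)$. Assumption 1 gives
$$(\bar G_th_t)(z_{1:t})\le B^2h_{t-1}(z_{1:t-1})/m_t(z). \tag{7}$$
Applied along $x$, this also shows that $\bar{\mathcal Z}_T>0$.

All particles with $v_{t-1}^n>0$ have the labels of the reference outside $S$. There are therefore $C\le q^k$ classes. Let $\mathcal C$ be the class containing $z$, so that $v_{t-1}^a/p_{t-1}(a)=C\sum_{n\in\mathcal C}v_{t-1}^n$. By Assumption 1,
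$$h_{t-1}(z_{1:t-1})\le B\,h_{t-1}(X^{(n)}_{1:t-1})\qquad\text{for all }n\in\mathcal C.$$
Together with (7), this yields
$$\phi_t(z)\le b_t(z)\Phi_{t-1}/N,\qquad b_t(z):=q^kB^3/m_t(z)\ge1 .$$
For $t=1$, the same bound follows directly from (7).

Put $b_t:=b_t(x)+b_t(x')\ge2$. Part 2 of Lemma 2 gives $\mathsf E_{x,x'}[\Phi_T]\le\prod_t(N-2+b_t)/N$. By Part 1 and Jensen's inequality, $P_S(x,\mathrm dx')$ is at least $\Pi_S(x,\mathrm dx')$ times
$$\prod_{t=1}^T\frac{N-1}{N-2+b_t}=\prod_{t=1}^T\Bigl(1-\frac{b_t-1}{N-2+b_t}\Bigr)\ge1-\frac1N\sum_{t=1}^Tb_t .$$
This is the claimed bound. ∎

### A.3 An average-case bound

Consider Example 1 with data drawn from the model, and plain leader resampling with positive $r_t$. Let $O_t$ consist of $U_t$ and any observation attached to site $t$; $O_T$ is empty. Writing $f$ for conditional densities in this augmented model, put
$$\Lambda_t(x):=\frac{\bar{\mathcal Z}_{t-1}(\bar G_th_t)(x_{1:t})}{\bar{\mathcal Z}_T}=\frac{f(O_{t:T}|x_{1:t})}{f(O_{t:T}|O_{1:t-1})},\qquad\Lambda:=\sum_{t=1}^T\Lambda_t ,$$
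where $\bar{\mathcal Z}_0:=1$.

**Lemma 3.** *With $\Delta:=\mathbb E[\min\{1,\Lambda(X)/N\}]$,*
$$\mathbb E\|P(X,\cdot)-\Pi(X,\cdot)\|\le104\Delta+9T/N.$$

*Proof.* From now on, $\mathsf E$ also averages over $O=O_{1:T}$. Let $\mathsf E_2$ denote $\mathsf E_{x,x'}$ averaged over $O$ and over independent $x,x'\sim\pi^u$. Put $c:=(1-1/N)^T\ge1-T/N$.

*Stopping.* Let $R_0:=1$ and $R_t:=\sum_nv_t^n/\bar{\mathcal Z}_t$. Because the scheme is plain, $\phi_t(z)=R_{t-1}\Lambda_t(z)/N$. Let $\tau$ be the first $t$ with $R_t>4$, or $T$ if there is none. Part 2 of Lemma 2 gives
$$\mathsf E_{x,x'}[\Phi_\tau]\le1+\zeta,\qquad\zeta:=4[\Lambda(x)+\Lambda(x')]/N, \tag{8}$$
and $\mathsf E_2[\zeta/(1+\zeta)]\le8\Delta$. Summing Part 3 over the events $\{\tau=t\}$ gives
$$c\,\mathsf E_2[\Psi]\le\mathsf E[\Phi_\tau^2\Psi] \tag{9}$$
for every $\Psi\ge0$ determined by $O$ and the system up to site $\tau$.

*Early stopping is unlikely.* Let $\mathcal G_t$ be generated by $O_{1:t}$ and the system up to site $t$. Under $\mathsf E$, the density of $O_{t+1:T}$ given $\mathcal G_t$ is $\bar{\mathcal Z}_T/\bar{\mathcal Z}_t$. Moreover, $h_t(x_{1:t})$ is a probability density in $O_{t+1:T}$. Hence $\mathsf E[\Phi_t|\mathcal G_t]=R_t$, and so $\mathsf E[\Phi_\tau|\mathcal G_\tau]=R_\tau$. Both variables have mean $1$, because $\Phi$ is a martingale given $O$.

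By Jensen's inequality, (9) and (8),
$$\mathsf E[R_\tau^{1/2}]\ge\mathsf E[\Phi_\tau^{1/2}]\ge c\,\mathsf E_2[\Phi_\tau^{-3/2}]\ge c\,\mathsf E_2[(1+\zeta)^{-3/2}]\ge1-T/N-12\Delta .$$
On $\{\tau<T\}$ we have $R_\tau>4$, and thus $R_\tau\le4(R_\tau^{1/2}-1)^2$. Using (9) again,
$$c\,\mathsf E_2[\Phi_\tau^{-1};\tau<T]\le\mathsf E[\Phi_\tau;\tau<T]=\mathsf E[R_\tau;\tau<T]\le8(1-\mathsf E[R_\tau^{1/2}])\le8T/N+96\Delta. \tag{10}$$

*Conclusion.* By Part 1 of Lemma 2, $\|P^u(x,\cdot)-\pi^u\|$ is at most the $\pi^u(\mathrm dx')$-integral of
$$\bigl(1-c\,\mathsf E_{x,x'}[\Phi_T^{-1}]\bigr)_+\le\Bigl(1-\frac c{1+\zeta}\Bigr)+c\,\mathsf E_{x,x'}[\Phi_\tau^{-1};\tau<T].$$
This inequality uses (8) and Jensen's inequality. The first term has mean at most $T/N+8\Delta$, and (10) bounds the mean of the second. The claim follows by convexity of the total variation distance. ∎

### A.4 Proof of Theorem 2

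Below, $c$ denotes universal constants. Fix $t<T$ and let $\mathcal H:=\sigma(O_{1:t-1},U_t)$. Let $O^+$ be $O_{t:T}$ with $U_t$ removed. Then
$$\Lambda_t(X)=\frac{r_t(U_t|X_{1:t})}{f(U_t|O_{1:t-1})}\,\Upsilon,\qquad\Upsilon:=\frac{f(O^+|X_{1:t})}{f(O^+|\mathcal H)} .$$

*The factor $\Upsilon$.* Let $\tilde X_{1:t}$ be a conditionally independent copy of $X_{1:t}$ given $\mathcal H$. By Jensen's inequality,
$$\mathbb E[\Upsilon^2]\le\mathbb E\int\frac{f(o|X_{1:t})^3}{f(o|\tilde X_{1:t})^2}\,\mathrm do .$$
By the data-processing inequality, the integral can only increase if we replace $O^+$ by $X_{t+1:T}$ together with the observations attached to sites $t,\dots,T$.

The two laws of these variables are built from successive Gaussian draws with unit variance. Their conditional means differ by predictable shifts $e_s$ with $\sum_s|e_s|^2\le L^2|X-\tilde X|_*^2$. Here $|\cdot|_*$ is the Euclidean norm over the sites in $(t-2d,t]$.

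Under the first law, the likelihood ratio is $\exp(\sum_se_s\cdot\xi_s+\frac12\sum_s|e_s|^2)$, with standard Gaussian innovations $\xi_s$. Its square is the terminal value of a mean-one exponential martingale, multiplied by $\exp(3\sum_s|e_s|^2)$. The integral is therefore at most $\exp(3L^2|X-\tilde X|_*^2)$.

The pairs $(\tilde X_{1:t},U_{1:t})$ and $(X_{1:t},U_{1:t})$ have the same law, and $|X-\tilde X|_*^2\le2|X-U|_*^2+2|\tilde X-U|_*^2$. By convexity,
$$\mathbb E[\Upsilon^2]\le\mathbb E\exp(12L^2|X-U|_*^2)\le(1-24L^2\sigma^2)^{-d}=\Bigl(1-\frac k{2d}\Bigr)^{-d}\le2^k .$$

*The first factor.* Let $\hat x_t$ be the mean of $M_t(\cdot|U_{1:t-1})$, and let $\Omega:=1+(U_t-\hat x_t)^2$. Since $\sigma\le1$ and $L\sigma\sqrt d\le\sqrt k$, the Lipschitz condition gives $\mathbb E[\Omega^2]\le ck^2$. Because $\hat x_t$ is determined by $O_{1:t-1}$,
$$\mathbb E\Bigl[\frac1{\Omega\,f(U_t|O_{1:t-1})}\Bigr]=\int\frac{\mathrm dv}{1+v^2}\le4 .$$
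We also have $r_t\le1/\sigma$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E[\Lambda_t(X)^{1/2}]^2\le4\sigma^{-1}\mathbb E[\Omega\Upsilon]\le c\,\sigma^{-1}k2^{k/2}\le c\,2^kL\sqrt d .$$

*Conclusion.* We have $\Lambda_T=1$ and $\min\{1,\Lambda/N\}\le N^{-1/2}\sum_t\Lambda_t^{1/2}$. The first claim now follows from Lemma 3.

For the second claim, $\mu\Pi^j\le m\pi_T$ for all $j$. Telescoping gives $\mathbb E\|\mu P^i-\mu\Pi^i\|\le i\,m\,\varepsilon_N$. Under the stated Poincaré inequality, each step of the proximal sampler multiplies the $\chi^2$-divergence from $\pi_T$ by at most $(1+\sigma^2/C_P)^{-2}$ (Chen et al., 2022). The initial divergence is at most $m$, and total variation is at most the square root of the divergence. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 4

*Contraction of the block Gibbs sampler.* Let $I$ be a uniformly chosen subset of $[d]$ of size $k$. Let $S$ consist of $T$ and all sites of the components in $I$. Fix two paths $z,z'$ and write $d_l:=\mathrm{Ham}(z^l,z'^l)$.

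For fixed $I$, run two random-scan Gibbs samplers on the components in $I$, with the other components held at their values in $z$ and $z'$. Couple the updates as in Assumption 3, and take a stationary law of the coupled finite chain. Since $\pi_T$ gives positive mass to every $z$, this law couples $\Pi_S(z,\cdot)$ and $\Pi_S(z',\cdot)$.

By stationarity, the expected distances $e_i$ under this coupling satisfy
$$e_i\le\sum_{l\in I\setminus\{i\}}c_{il}e_l+\sum_{l\notin I}c_{il}d_l\qquad(i\in I).$$
Summing over $i\in I$ gives
$$\sum_{i\in I}e_i\le\frac1{1-\alpha}\sum_{i\in I}\sum_{l\notin I}c_{il}d_l .$$
Now average over $I$. The kernel $\Pi:=\mathbb E[\Pi_S]$ contracts expected Hamming distance by the factor
$$1-\frac kd+\frac kd\,\frac\alpha{1-\alpha}\le1-(1-2\alpha)\frac kd .$$
A contraction factor bounds the modulus of every non-trivial eigenvalue (Levin and Peres, 2017, Theorem 13.1). Hence
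$$\operatorname{gap}(\Pi)\ge(1-2\alpha)k/d,\qquad\|\Pi^i(x,\cdot)-\pi_T\|\le Te^{-(1-2\alpha)ik/d}. \tag{11}$$

*Parts 1 and 2.* Take $D=2d$, so that $B=1$. Each window ending before $T$ contains at most $2k$ free sites. Theorem 1 gives
$$P\ge(1-2\kappa q^{2k}T/N)\,\Pi .$$
For $k=1$, this and (11) prove Part 2. For Part 1, take
$$k:=\min\Bigl\{d,\Bigl\lfloor\frac{\log(N/(4\kappa T))}{2\log q}\Bigr\rfloor\Bigr\}.$$
Then $P\ge\Pi/2$. The condition on $N$ gives $k\ge\min\{d,\log(N)/(4\log q)\}$, and (11) completes the proof.

*Parts 3 to 5.* Apply the definition of the gap to the indicator of each value of $Z_1^i$, and sum over the values. The variances sum to at least $\delta$, so
$$\delta\operatorname{gap}(P)\le\mathbb P(X_i'\ne X_i\mid Y),\qquad i\in[d]. \tag{12}$$
Part 1 of Theorem 3 and Jensen's inequality give $\eta\,\mathbb E[\mathrm{Ham}(X_{1:d},X'_{1:d})]\le\log N$. Summing (12) over $i$ proves Part 3.

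The non-degeneracy condition is preserved under mixtures, so it also holds for $\pi_d$. Reveal a draw from $\pi_d$ one coordinate at a time. Each coordinate differs from that of any fixed vector with conditional probability at least $\delta$. Informativeness then gives $\bar\beta^2\le\vartheta^d$. Parts 4 and 5 follow from Theorem 3 and from (12) with $i=1$. ∎

### B.2 Details for Example 3

*Transition probabilities and non-degeneracy.* Write $F^i(z):=\sum_la_{il}z^l$. We may take $\kappa=1+e^{2(a+\epsilon)}$. Each log transition probability is $2$-Lipschitz in $F^i$. Flipping one coordinate of $Z_j$ therefore changes the log probability of $Z_{j+1}$ by at most $4(a+\epsilon)$. With $\chi_1:=(1-\theta_1)/\theta_1$, non-degeneracy holds with
$$\delta=1/(1+\chi_1e^{4(a+\epsilon)}).$$

*Informativeness.* Given $Z_1=z$, the coordinates of $Y_2$ are independent. The mean of $Y_2^i$ has the sign of $z^i$ and modulus at least $b:=(1-2\theta)\tanh(a-\epsilon)$. Hence
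$$\beta(z,z')\le(1-b^2)^{\mathrm{Ham}(z,z')/2}.$$

*Weak interaction.* Given the other components, component $i$ is an Ising chain in time with coupling $a$ and some external fields. In either direction of time, it is a Markov chain whose transition rows differ by at most $\tanh a$ in total variation.

Changing one field by $\upsilon$ changes the marginal at that time by at most $|\upsilon|/2$. It leaves the law of the rest, given the value at that time, unchanged. The two laws can thus be coupled with expected Hamming distance at most
$$\frac{|\upsilon|}2\Bigl(1+2\sum_{j\ge1}\tanh^ja\Bigr)=\frac{|\upsilon|}2e^{2a}.$$

The transitions contribute $\sum_{j,r}[z_{j+1}^rF^r(z_j)-\log\cosh F^r(z_j)]$ to $\log\pi_T$, and $0\le(\log\cosh)''\le1$. For $l\ne i$, flipping $z_j^l$ therefore changes the fields of component $i$ by at most $2(|a_{il}|+|a_{li}|+\sum_r|a_{ri}a_{rl}|)$ in total. We may take
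$$c_{il}=e^{2a}\Bigl(|a_{il}|+|a_{li}|+\sum_r|a_{ri}a_{rl}|\Bigr),\qquad\text{so that}\qquad\sum_{i\ne l}c_{il}\le e^{2a}\epsilon(2+2a+\epsilon).$$

*The plain scheme.* With $k$ free components, at most $2k$ free sites among $x_{1:t}$ affect $Q_t$. Assumption 1 therefore holds for $D=0$ with
$$B=\max\{\chi_1,\ (1-\theta)/\theta,\ e^{8k(a+\epsilon)}\}.$$
Theorem 1 gives $P\ge\Pi/2$ once $N\ge4\kappa B^3T$. For $N$ above a constant multiple of $T^2$, this permits $k$ of order $\min\{d,\log N\}$, and (11) applies. The post-resampling weights are equal, so two particles have the same weight at the next site exactly when their newest coordinates agree.

*Systematic resampling.* Before site $d$, systematic resampling is $\chi_1$-correlated. As $\theta_1\uparrow1/2$, we have $\chi_1\downarrow1$, while $\vartheta$ stays bounded away from $1$. Hence $\chi_1\vartheta<1$ for $\theta_1$ close enough to $1/2$, and Part 4 of Theorem 4 applies. ∎
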